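# The Ericson Transition of the Scattering Phase: Exact Distribution for Orthogonal Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the distribution of the phase $\phi$ of an off-diagonal scattering matrix element $S_{ab}$ for chaotic systems with $\beta=1$, described by the Poisson kernel without direct reactions. The number of channels and their transmission coefficients are arbitrary. We prove that $\overline{e^{2im\phi}}=(-\overline{S_{aa}}\;\overline{S_{bb}})^m\,\overline{R^m}$, where $R$ is the smaller reflection eigenvalue of the pair $a,b$ at perfect coupling. The distribution function of $R$ is rational and we compute it, so the phase density is elementary. It is uniform precisely when $a$ or $b$ is perfectly coupled. In every other case it flattens when any channel is opened further, and it determines the transmission coefficients of all unobserved channels. Two-sided bounds give the decay of each harmonic in the Ericson regime.

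## I. Introduction

When many resonances of a chaotic scatterer overlap, the off-diagonal elements of its scattering matrix become complex Gaussian variables [1,2]. For $M$ channels with transmission coefficients $T_c$, the approach to this Ericson regime is governed by

$$\Xi=\frac1{2\pi}\sum_{c=1}^M T_c. \tag{1}$$

The Gaussian and its first correction in $1/\Xi$ were recently derived in all three Wigner–Dyson classes [3–5]. The orthogonal case stands out. Köhnes and Guhr [5] found that for $\beta=1$ the correction breaks the radial symmetry of the distribution of $S_{ab}=|S_{ab}|e^{i\phi}$.

This raises a question. Which direction does $S_{ab}$ prefer, and what property of the scatterer does the strength of that preference measure?

Histograms of $\phi$ have been recorded in microwave experiments [6]. For $\beta=2$ the phase is uniform [7]. For $\beta=1$ its law is contained implicitly in the fourfold integral for the bivariate characteristic function [8], but extracting it takes three more integrations. The expansion of [5] yields it to order $1/\Xi$. Explicit phase distributions exist for diagonal elements [9] and for a single resonance coupled to a chaotic background [10], see also the review [11]. We know of none for $S_{ab}$ with arbitrary channels.

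The answer involves an apparently unrelated quantity. Couple $a$ and $b$ perfectly and feed them coherently. Let $R$ be the smallest fraction of the incoming flux that can return to these two channels, so that $1-R$ is the maximal coherent absorption [12]. We show that

$$\overline{e^{2im\phi}}=\left(-\overline{S_{aa}}\;\overline{S_{bb}}\right)^m\,\overline{R^m},\qquad m=0,1,2,\dots \tag{2}$$

at every value of $\Xi$. We work throughout with the Poisson kernel with a diagonal average scattering matrix.

We prove Eq. (2) in Sec. II and obtain the law of $R$ in closed form in Sec. III. Section IV treats the Ericson transition of the phase. In Sec. V we recover the unobserved channels from the phase, and in Sec. VI we compare with earlier results.

## II. Phase distribution in the case of $\beta=1$

In Sec. II.A we specify the ensemble and isolate the barriers of the two observed channels. Two successive averages, in Secs. II.B and II.C, then give Eq. (2).

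### A. Reduction to perfect coupling

The scattering matrix is symmetric and unitary of size $M\ge2$. Its average is $s=\operatorname{diag}(s_c)$, and $T=\operatorname{diag}(T_c)$ with $T_c=1-|s_c|^2\in(0,1]$. Its density with respect to the Circular Orthogonal Ensemble (COE) is the Poisson kernel [13,14]

$$\frac{(\det T)^{(M+1)/2}}{|\det(1-s^*S)|^{M+1}}. \tag{3}$$

This is the standard fixed-energy description of scattering by a GOE Hamiltonian with infinitely many levels, and we take it as the definition of the model. A bar denotes the ensemble average and a star complex conjugation.

We fix $a\ne b$ and put $q=s_as_b$, so that $|q|^2=(1-T_a)(1-T_b)$. The other $L=M-2$ channels are called spectators.

A matrix with the law (3) is obtained from a COE matrix $U$ as [13,14]

$$S=s+\sqrt T\,U(1+s^*U)^{-1}\sqrt T. \tag{4}$$

Equivalently, $w=Sv$ holds exactly when $U$ maps $T^{-1/2}(v-s^*w)$ to $T^{-1/2}(w-sv)$. This substitution acts on each channel separately, so the barriers may be inserted in two stages.

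Let $S^0$ be the matrix with $s_a=s_b=0$ and unchanged spectators, and let $r$ be its $2\times2$ block in the channels $a,b$. As in [15], the corresponding block of $S$ is given by Eq. (4) with $r$ in place of $U$ and with $s,T$ restricted to $a,b$. Inverting the $2\times2$ matrix gives

$$S_{ab}=\frac{\sqrt{T_aT_b}\;r_{ab}}{1+s_a^*r_{aa}+s_b^*r_{bb}+q^*\det r}. \tag{5}$$

We write $\rho_1\ge\rho_2$ for the singular values of $r$. The quantity in Eq. (2) is $R=\rho_2^2$.

The Poisson kernel of $S^0$ depends only on the spectator block. Hence the law of $r$ is invariant under $r\mapsto uru^T$ for $u\in U(2)$. The next two averages use only this invariance, the symmetry $r=r^T$, and $0<\|r\|\le1$. These properties imply $r_{ab}\neq0$ almost surely.

### B. Average over the channel phases

We take $u=\operatorname{diag}(e^{i\vartheta_a},e^{i\vartheta_b})$ and put $\zeta_c=e^{2i\vartheta_c}$. Equation (5) gives

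$$e^{2i\phi}=\frac{S_{ab}}{S_{ab}^*}=\frac{r_{ab}}{r_{ab}^*}\;\frac{\zeta_a\zeta_b+s_ar_{aa}^*\zeta_b+s_br_{bb}^*\zeta_a+q\det r^*}{1+s_a^*r_{aa}\zeta_a+s_b^*r_{bb}\zeta_b+q^*\zeta_a\zeta_b\det r}. \tag{6}$$

The denominator equals $\det(1+\operatorname{diag}(s_a^*\zeta_a,s_b^*\zeta_b)\,r)$. It has no zero for $|\zeta_a|,|\zeta_b|\le1$, because $|s_a|,|s_b|<1$ and $\|r\|\le1$.

Every nonnegative integer power of the right-hand side is therefore holomorphic on the closed bidisc. Its average over $\vartheta_a,\vartheta_b$ equals its value at the origin, and we find

$$\overline{e^{2im\phi}}=q^m\,\overline{\omega^m},\qquad \omega=\frac{r_{ab}}{r_{ab}^*}\det r^*. \tag{7}$$

This use of the mean value property goes back to the derivation of the Poisson kernel itself [13]. It applies here although $\phi$ is not an analytic function of $S$.

### C. Average over the remaining rotations

By the Takagi factorization and invariance, we may write $r=u\operatorname{diag}(\rho_1,\rho_2)u^T$, with $u$ Haar distributed and independent of $\rho_1,\rho_2$. An overall phase of $u$ cancels in $\omega$, so we take $u\in SU(2)$ with rows $(u_1,u_2)$ and $(-u_2^*,u_1^*)$. Then $r_{ab}=\rho_2u_1^*u_2-\rho_1u_1u_2^*$ and

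$$\omega=\rho_1\rho_2\,\frac{\rho_1\zeta-\rho_2}{\rho_1-\rho_2\zeta},\qquad \zeta=\frac{u_1u_2^*}{u_1^*u_2}. \tag{8}$$

The variable $\zeta$ is uniform on the unit circle. If $\rho_1>\rho_2$, then $\omega$ is holomorphic for $|\zeta|\le1$ and equals $-\rho_2^2$ at $\zeta=0$. If $\rho_1=\rho_2$, it equals $-\rho_2^2$ identically. In both cases the average of $\omega^m$ over $\zeta$ is $(-R)^m$, and the larger singular value has dropped out.

The odd harmonics of $\phi$ vanish, since $u=\operatorname{diag}(1,-1)$ reverses the sign of $S_{ab}$. For all integers $m\ge0$ we thus have

$$\overline{e^{2im\phi}}=(-q)^m\mu_m,\qquad \overline{e^{i(2m+1)\phi}}=0,\qquad \mu_m=\overline{R^m}, \tag{9}$$

which proves Eq. (2). The Fourier series converges absolutely and sums to the density

$$\boxed{\;P(\phi)=\frac1{2\pi}\,\overline{\left(\frac{1-|q|^2R^2}{1+2|q|R\cos(2\phi-\arg q)+|q|^2R^2}\right)}\;} \tag{10}$$

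For the ensemble (3), $R>0$ almost surely, as in the COE. We conclude:

*The phase is uniform if and only if $T_a=1$ or $T_b=1$. Otherwise $P$ has period $\pi$, is symmetric about $\phi_0=(\arg q+\pi)/2$, and decreases strictly from $\phi_0$ to $\phi_0+\pi/2$.*

In particular, once the $T_c$ are fixed, the energy and the parameters $g_c^-$ of [5] can only rotate the distribution.

## III. Distribution of the smaller reflection eigenvalue

From now on, $s$ and $T$ denote the $L\times L$ spectator matrices, and sums and products over $c,d$ run over spectators. We define

$$W(y)=\operatorname{Prob}\left(\frac R{1-R}>y\right),\qquad Q(y)=\prod_c(1+T_cy),\qquad \Pi(t)=Q(-t). \tag{11}$$

In Sec. III.A we rewrite the joint density of both reflection eigenvalues. In Sec. III.B we integrate it, and Sec. III.C gives the closed form.

### A. Joint density

Let $L\ge2$, let $R_1,R_2$ be the eigenvalues of $rr^\dagger$, and put $\mathcal R=\operatorname{diag}(R_1,R_2,1,\dots,1)$. In the COE, the spectator block is $u\mathcal R^{1/2}u^T$ with $u$ Haar distributed in $U(L)$. The $R_j$ have a density proportional to $|R_1-R_2|\prod_j(1-R_j)^{(L-3)/2}$ [16]. For $S^0$, their density is therefore

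$$|R_1-R_2|\prod_{j=1}^2(1-R_j)^{(L-3)/2}\,(\det T)^{(L+3)/2}\,\mathcal J,\qquad \mathcal J=\int_{U(L)}\frac{du}{|\det(1-s^*u\mathcal R^{1/2}u^T)|^{L+3}}. \tag{12}$$

Here and until Eq. (18) we omit normalization constants that depend only on $L$.

Jarosz, Vidal and Kanzieper [17] expressed $\mathcal J$ as a hypergeometric function of two matrix arguments. In Appendix A we rederive their series and convert it into

$$\mathcal J=(L+2)(L+3)\int_{O(L)}do\int_0^1dt\;t(1-t)\,\frac{\det(1-t+tZ)}{\det(1-Z)^{(L+5)/2}},\qquad Z=|s|\,o\mathcal Ro^T|s|. \tag{13}$$

Let $O$ consist of the first two columns of $o$, and let $Y=\operatorname{diag}(y_1,y_2)$ with $y_j=R_j/(1-R_j)$. Then $1-Z=T+|s|\,O(1+Y)^{-1}O^T|s|$. Sylvester's determinant identity gives

$$\det(1-Z)=\det T\,\frac{\det(Y+O^TT^{-1}O)}{\det(1+Y)},\qquad \det(1-t+tZ)=\Pi(t)\,\frac{\det\left(Y+O^T\frac{1-t}{1-tT}O\right)}{\det(1+Y)}. \tag{14}$$

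Since $|R_1-R_2|\,dR_1dR_2=\det(1+Y)^{-3}|y_1-y_2|\,dy_1dy_2$, all powers of $\det(1+Y)$ cancel. The density of $y_1,y_2$ is $|y_1-y_2|F(Y)$, where

$$F(Y)=\frac1{\det T}\int_0^1dt\;t(1-t)\,\Pi(t)\left\langle\frac{\det\left(Y+O^T\frac{1-t}{1-tT}O\right)}{\det(Y+O^TT^{-1}O)^{(L+5)/2}}\right\rangle \tag{15}$$

and the brackets denote the average over $O$.

### B. Integration over a shifted cone

The function $F$ is invariant under orthogonal conjugation of $Y$, and $|y_1-y_2|$ is the Jacobian for real symmetric $2\times2$ matrices. Thus $W(y)$ is the flat integral of $F$ over all such matrices with $Y-y>0$. All integrands are nonnegative, so we may do this integral first. We set

$$B=y+T^{-1},\qquad \widetilde B=y+\frac{1-t}{1-tT},\qquad A=O^TBO,\qquad N=A^{-1/2}O^T\widetilde BOA^{-1/2}$$

and substitute $Y=y+A^{1/2}XA^{1/2}$, with Jacobian $(\det A)^{3/2}$. The ratio in Eq. (15) integrates to

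$$(\det A)^{-L/2}\int_{X>0}\frac{\det(X+N)\,dX}{\det(1+X)^{(L+5)/2}}\;\propto\;(\det A)^{-L/2}\left[\frac6{L(L-1)}+\frac{3\operatorname{tr}N}{L-1}+\det N\right]. \tag{16}$$

To verify this, let $v_1>v_2>1$ be the eigenvalues of $1+X$. On this domain,

$$\iint\frac{(v_1-v_2)\,dv_1dv_2}{(v_1v_2)^\alpha}=\frac1{(\alpha-1)(\alpha-2)(2\alpha-3)},\qquad \iint\frac{(v_1^2-v_2^2)\,dv_1dv_2}{(v_1v_2)^\alpha}=\frac1{(\alpha-1)(\alpha-2)(\alpha-3)},$$

for $\alpha>2$ and $\alpha>3$, respectively. Under the normalized weight $\det(1+X)^{-(L+5)/2}$, the mean of $\operatorname{tr}(1+X)$ is therefore $2(L+2)/(L-1)$. The mean of $\det(1+X)$ is $(L+2)(L+3)/(L(L-1))$. Hence $X$ has mean $3/(L-1)$ times the identity, and $\det X$ has mean $6/(L(L-1))$. This gives Eq. (16).

The average over $O$ is now elementary. The plane spanned by the columns of $B^{-1/2}O$ has the matrix angular Gaussian distribution [18]. Its density relative to the uniform measure is $\det B\,\det(E^TBE)^{-L/2}$ at the plane with orthonormal basis $E$. The eigenvalues of $N$ are those of $(E^TBE)^{-1}E^T\widetilde BE$ for any basis $E$ of the span of $O$. For every function $f$ of these eigenvalues, it follows that

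$$\left\langle(\det A)^{-L/2}f(N)\right\rangle=\frac{\langle f(O^THO)\rangle}{\det B},\qquad H=B^{-1}\widetilde B. \tag{17}$$

We have $\langle\operatorname{tr}O^THO\rangle=\frac2L\sum_cH_c$. The Cauchy–Binet formula gives $\langle\det O^THO\rangle=\frac1{L(L-1)}\sum_{c\ne d}H_cH_d$, with a sum over ordered pairs. Since $\det T\det B=Q(y)$, we arrive at

$$Q(y)W(y)=\int_0^1dt\;t(1-t)\,\Pi(t)\Big[6+6\sum_cH_c+\sum_{c\ne d}H_cH_d\Big],\qquad y\ge0, \tag{18}$$

where

$$H_c=\eta_c(1-t+\delta_c),\qquad \eta_c=\frac{T_c}{1-tT_c},\qquad \delta_c=\frac{y(1-T_c)}{1+yT_c}. \tag{19}$$

Equation (18) is correctly normalized. Indeed, if all $T_c=1$, the bracket equals $(L+2)(L+3)$ and the integral equals one, as $W(0)=1$ requires.

The formula also covers $L<2$. For $L=0$ we have $R=1$, and both sides equal one. For $L=1$ we have $R=|S^0_{cc}|^2$ with $S^0_{cc}=(s_c+U_{cc})/(1+s_c^*U_{cc})$, and $U_{cc}$ is uniform in the unit disc [16]. The event $|S^0_{cc}|\le\rho$ is a disc of radius $\rho T_c/(1-|s_c|^2\rho^2)$. This gives $QW=1+T_c\delta_c$, which agrees with Eq. (18).

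### C. Closed form

Equation (18) shows that $Q^2W$ is a polynomial in $y$. We introduce

$$V=y(1+y),\qquad G=VQ,\qquad I_k(y)=\int_0^1\frac{t(1-t)\,Q(-t)}{(y+t)^k}\,dt.$$

Primes denote derivatives with respect to $y$. The integrations by parts in Appendix B yield, for $y>0$,

$$\boxed{\;W=\frac{V}{Q^2}\,\big(G''I_2+2G'I_3\big)\;} \tag{20}$$

The function averaged in Eq. (10) is $\operatorname{Re}\frac{1-zR}{1+zR}$ with $z=qe^{-2i\phi}$. An integration by parts in $R$ gives

$$\boxed{\;P(\phi)=\frac1{2\pi}-\frac1\pi\operatorname{Re}\int_0^\infty\frac{z\,W(y)\,dy}{\big(1+(1+z)y\big)^2}\;} \tag{21}$$

*Equations (20) and (21) give the phase distribution for every $M\ge2$ and all transmission coefficients in $(0,1]$.* As $W$ is rational, the result consists of rational functions and logarithms.

## IV. Ericson transition of the phase

In Sec. IV.A we show that the phase approaches uniformity monotonically. In Sec. IV.B we determine the rate.

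### A. Monotonicity

We add one spectator with transmission coefficient $\tau$ and put $\epsilon=\tau/(1+y\tau)$, which increases with $\tau$. Up to a common factor $1+y\tau$, the quantities $Q,G',G'',I_k$ become

$$Q,\qquad G'+\epsilon G,\qquad G''+2\epsilon G',\qquad I_k-\epsilon I_{k-1}.$$

Equation (20) then gives

$$W_{\rm new}=W-\frac V{Q^2}\Big[\epsilon\,(G''I_1-2GI_3)+2\epsilon^2(G'I_1+GI_2)\Big]. \tag{22}$$

The coefficient of $\epsilon^2$ in the bracket is positive for $y>0$. We show that the coefficient of $\epsilon$ is nonnegative.

Put $h=t(1-t)/(y+t)$ and $\epsilon_c=T_c/(1+yT_c)$, and let a dot denote $d/dt$. The function $h$ vanishes at $t=0,1$ and satisfies $\dot h=V/(y+t)^2-1$. Moreover,

$$\frac{h\eta_c}{\epsilon_c}=t(1-t)\left(\frac1{y+t}+\frac{T_c}{1-tT_c}\right)\le(1-t)+t=1.$$

Using $\dot\Pi=-\Pi\sum_c\eta_c$, we obtain

$$2(VI_3-I_1)=\int_0^1 2h\dot h\,\Pi\,dt=\int_0^1h^2\Pi\sum_c\eta_c\,dt\le I_1\sum_c\epsilon_c=I_1\frac{Q'}Q. \tag{23}$$

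Hence $2GI_3\le(2Q+Q')I_1\le G''I_1$, because $G''=2Q+2V'Q'+VQ''$. Thus $W(y)$ decreases strictly in each spectator coefficient, for every $y>0$.

Now let $q\ne0$ and $0<\theta<\pi/2$. By Eq. (10), the probability that $\phi$ lies within $\theta$ of $\phi_0$, modulo $\pi$, is

$$\frac2\pi\;\overline{\arctan\left(\frac{1+|q|R}{1-|q|R}\tan\theta\right)}. \tag{24}$$

The averaged function increases strictly with $|q|R$, and $|q|$ decreases with $T_a$ and $T_b$. We conclude:

*As long as $q\neq0$, the probability (24) decreases strictly in each of the $M$ transmission coefficients.*

By the shape of $P$, Eq. (24) is the largest probability of any set of angles of measure $4\theta$. The majorization theorem of Hardy, Littlewood and Pólya [19] then shows that $\int\Psi(P(\phi))\,d\phi$ is nonincreasing for every continuous convex $\Psi$. In particular, opening a channel never lowers the entropy of the phase.

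### B. Bounds on all harmonics

Let $L\ge1$ and

$$\Sigma=\sum_cT_c=2\pi\Xi-T_a-T_b,\qquad \Pi_c=\frac{\Pi}{1-tT_c}.$$

We expand Eq. (18) in the $\delta_c$. The term of order zero is the value at $y=0$, which is one. The coefficient of $\delta_c$ is $T_c\int_0^1t(1-t)[6\Pi_c-2(1-t)\dot\Pi_c]\,dt$. After an integration by parts,

$$QW=1+2\sum_cT_c\delta_c\int_0^1(1-t)\Pi_c\,dt+\sum_{c\ne d}\delta_c\delta_d\int_0^1t(1-t)\,\Pi\,\eta_c\eta_d\,dt. \tag{25}$$

All terms are nonnegative. Since $\delta_d\le y$, the last sum is at most

$$-y\sum_cT_c\delta_c\int_0^1t(1-t)\dot\Pi_c\,dt=y\sum_cT_c\delta_c\int_0^1(1-2t)\Pi_c\,dt.$$

We also have $(1-2t)\Pi_c\le(1-t)\Pi_c\le\Pi\le e^{-\Sigma t}$. Put $\delta=\Sigma^{-1}\sum_cT_c\delta_c$, so that $\delta\le y$. Then

$$1\le QW\le1+(2+y)\delta\le(1+y)(1+\delta).$$

As $1+\delta=(1+y)Q'/(\Sigma Q)$, this gives

$$e^{-\Sigma y}\le\frac1Q\le W\le\frac{(1+y)^2}{\Sigma}\,\frac{Q'}{Q^2}. \tag{26}$$

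The upper bound implies

$$\mu_m=m\int_0^\infty\left(\frac y{1+y}\right)^{m-1}\frac{W\,dy}{(1+y)^2}\le\frac m\Sigma\int_0^\infty\left(\frac y{1+y}\right)^{m-1}\frac{Q'}{Q^2}\,dy.$$

Here $Q'/Q^2$ is a probability density. Its tail $1/Q$ is at most $(1+y)^{-\Sigma}$, because $1+T_cy\ge(1+y)^{T_c}$. The last integral is therefore at most the $(m-1)$th moment of the density $\Sigma(1-x)^{\Sigma-1}$ on $[0,1]$.

The lower bound implies $\mu_m\ge\int_0^\infty x^me^{-x}(\Sigma+x)^{-m}dx$. We apply Jensen's inequality with the density $x^me^{-x}/m!$, whose mean is $m+1$. Altogether, for all $m\ge1$,

$$\boxed{\;\frac{m!}{(\Sigma+m+1)^m}\le\mu_m\le\frac{m!}{\Sigma(\Sigma+1)\cdots(\Sigma+m-1)}\;} \tag{27}$$

*For each fixed $m$, uniformly in the number of channels and their transmission coefficients,*

$$\overline{e^{2im\phi}}=m!\left(\frac{-q}{2\pi\Xi}\right)^m\big(1+\mathcal O(\Xi^{-1})\big),\qquad \Xi\to\infty. \tag{28}$$

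We also obtain an explicit remainder for the density. Both $\mu_1$ and $1/(2\pi\Xi)$ lie between $1/(\Sigma+2)$ and $1/\Sigma$. For $\Sigma>2$, Gauss's sum ${}_2F_1(1,1;\Sigma;1)=(\Sigma-1)/(\Sigma-2)$ and Eq. (27) give $\sum_{m\ge2}\mu_m\le2/(\Sigma(\Sigma-2))$. Inserting these estimates into $2\pi P=1+2\operatorname{Re}\sum_{m\ge1}\mu_m(-z)^m$ yields

$$\left|\,2\pi P(\phi)-1+\frac{\operatorname{Re}(qe^{-2i\phi})}{\pi\Xi}\right|\le\frac{8|q|}{\Sigma^2-4},\qquad \Sigma>2. \tag{29}$$

## V. Recovery of the unobserved channels

The asymptote (28) depends on the spectators only through the sum of their transmission coefficients. The exact distribution determines each of them, as we now show.

Let $q\ne0$. The harmonic $m=1$ in Eq. (9) fixes $\arg q$. Since $W\ge1/Q>0$, the support of $R$ reaches one, so $\mu_m^{1/m}\to1$ and

$$|q|=\lim_{m\to\infty}\left|\overline{e^{2im\phi}}\right|^{1/m}.$$

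All moments $\mu_m$ are then known. They determine the law of the bounded variable $R$, and hence the rational function $W$.

By analytic continuation, Eq. (20) holds off the interval $[-1,0]$. For $y<-1$ we have $V>0$, $I_2>0$ and $I_2'=-2I_3$. Poles on this half-line can occur only at zeros of $Q$. Suppose that exactly $k\ge1$ spectators have the coefficient $\tau<1$, and put $y_0=-1/\tau$.

If $k\ge2$, then $G''I_2-G'I_2'$ vanishes at $y_0$ to order exactly $k-2$. Thus $W$ has a pole of order $k+2\ge4$.

If $k=1$, then $G'(y_0)\ne0$, and we write

$$G''I_2-G'I_2'=G'I_2\left(\frac{G''}{G'}-\frac{I_2'}{I_2}\right).$$

All zeros of $G$, and hence of $G'$, are real, so $(G''/G')'<0$. The Cauchy–Schwarz inequality gives $(I_2')^2=4I_3^2\le6I_2I_4=I_2I_2''$, so $(I_2'/I_2)'\ge0$. The bracket therefore has a strictly negative derivative and at most a simple zero at $y_0$. Thus $W$ has a pole of order one or two.

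The poles consequently identify all $T_c<1$ with their multiplicities. By Eq. (25), $QW$ stays between two positive constants as $y\to\infty$. The decay exponent of $W$ is therefore $L$, which fixes the number of spectators with $T_c=1$. We have proved:

*If neither observed channel is perfectly coupled, the distribution of $\phi$ determines $\overline{S_{aa}}\;\overline{S_{bb}}$, the number of channels, and all spectator transmission coefficients up to their order. Conversely, these data determine the distribution.*

## VI. Special cases and comparison with earlier results

For $M=2$ we have $R=1$, and Eq. (10) is a single scalar Poisson kernel. This agrees with the identity $S_{ab}/S_{ab}^*=-\det S$ for symmetric unitary $2\times2$ matrices.

For perfectly coupled spectators, Eq. (25) gives $W=(1+y)^{-L}$ and $\mu_m=\binom{m+L}m^{-1}$. With one such spectator,

$$2\pi P(\phi)=2\operatorname{Re}\frac{\ln(1+z)}z-1.$$

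Uniform absorption of strength $\gamma$ is the limit of $n\to\infty$ additional spectators with $T_c=\gamma/n$ [15]. Then $Q$ converges locally uniformly to $e^{\gamma y}Q$, and Eqs. (20) and (21) hold with this replacement. For two antennas and no further channels,

$$W=e^{-\gamma y}\left[1+2y\left(1-\frac{1-e^{-\gamma}}\gamma\right)+y^2\left(1+e^{-\gamma}-2\,\frac{1-e^{-\gamma}}\gamma\right)\right]. \tag{30}$$

Integrating the joint density of absorption probabilities of Brouwer and Beenakker [15] gives the same expression, which is an independent check of Sec. III.

The phase of the off-diagonal element of the reaction matrix $K=-i(1-r)(1+r)^{-1}$, whose real and imaginary parts were studied in [20], is covered as well. We have $K_{ab}=2ir_{ab}/\det(1+r)$. Letting $s_a=s_b\uparrow1$ in Eqs. (5) and (9) gives $\overline{(K_{ab}/K_{ab}^*)^m}=\mu_m$ by bounded convergence.

Finally, we compare with Köhnes and Guhr [5] at the band centre, where $s_c=g_c^-/(g_c^++1)$ in their notation. Fourier inversion of the angle-dependent part of their subleading term gives the relative correction

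$$\frac q{\pi\Xi}\,\widetilde\sigma_{ab}(\widetilde\sigma_{ab}-3)\cos2\phi$$

to the Gaussian, where $\widetilde\sigma_{ab}$ is the rescaled cross section. Its average with the weight $e^{-\widetilde\sigma_{ab}}$ is $-q\cos(2\phi)/(\pi\Xi)$, in agreement with Eq. (29). Their first simulation uses $T_a=T_b=0.579$ and 38 spectators with $T_c=0.293$. For these values, Eq. (27) places the relative amplitude $2|q|\mu_1$ of the leading harmonic between 6.4% and 7.6%.

## VII. Conclusion

For $\beta=1$, the anisotropy of the phase of $S_{ab}$ has two separate sources. The observed channels enter only through $\overline{S_{aa}}\;\overline{S_{bb}}$. The rest of the system enters only through the smallest reflection attainable by coherent illumination of the pair. This identity needs only reciprocity, passivity and isotropy of the perfectly coupled block.

For the Poisson kernel we obtained the distribution in closed form and showed that the Ericson transition of the phase is monotone, with explicit bounds on every harmonic. A nonuniform phase distribution also determines all unobserved channels. This last statement concerns uniqueness, and we have not studied the stability of the reconstruction from finite data.

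## Appendix

### A — The group integral

Put $\ell=(L+1)/2$. For a partition $\kappa$ with at most $L$ parts, let $C_\kappa$ be the zonal polynomial and $(\nu)_\kappa=\prod_j(\nu-\frac{j-1}2)_{\kappa_j}$. We use the following results of Faraut and Korányi [21].

Under $\xi\mapsto u\xi u^T$, the polynomials on complex symmetric $L\times L$ matrices split into pairwise inequivalent irreducible spaces labelled by $\kappa$. Their dimensions $d_\kappa$ and their reproducing kernels $K_\kappa$ for the invariant Fischer product satisfy

$$\det(1-\xi w^\dagger)^{-\nu}=\sum_\kappa(\nu)_\kappa K_\kappa(\xi,w),\qquad K_\kappa(\xi,\xi)=\frac{C_\kappa(\xi\xi^\dagger)}{|\kappa|!},\qquad d_\kappa=\frac{(\ell)_\kappa C_\kappa(1)}{|\kappa|!}.$$

The series converges locally uniformly for $\|\xi\|\,\|w\|<1$. Schur orthogonality gives

$$\int K_\kappa(u\xi u^T,w)\,K_{\kappa'}(u\xi u^T,w)^*\,du=\delta_{\kappa\kappa'}\,\frac{K_\kappa(\xi,\xi)K_\kappa(w,w)}{d_\kappa}.$$

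With $\nu=\ell+1$, $\xi=\mathcal R^{1/2}$ and $w=s$, we recover the series of [17],

$$\mathcal J=\sum_\kappa\frac{(\ell+1)_\kappa^2}{(\ell)_\kappa}\,\frac{C_\kappa(|s|^2)\,C_\kappa(\mathcal R)}{|\kappa|!\,C_\kappa(1)}=\int_{O(L)}{}_2F_1(\ell+1,\ell+1;\ell;Z)\,do.$$

The second equality uses $\int C_\kappa(Z)\,do=C_\kappa(|s|^2)C_\kappa(\mathcal R)/C_\kappa(1)$. Euler's transformation for one matrix argument reads

$${}_2F_1(\ell+1,\ell+1;\ell;Z)=\det(1-Z)^{-\ell-2}\,{}_2F_1(-1,-1;\ell;Z).$$

Both identities are in Chapter 7 of [22].

In the last function only the partitions $(1^k)$ contribute. With $e_k$ the elementary symmetric polynomials,

$$(-1)_{(1^k)}=\frac{(-1)^k(k+1)!}{2^k},\qquad (\ell)_{(1^k)}=\frac{(L+1)!}{2^k(L+1-k)!},\qquad C_{(1^k)}=\frac{2^k}{k+1}\,e_k.$$

Hence

$${}_2F_1(-1,-1;\ell;Z)=\sum_{k=0}^L\frac{(k+1)!\,(L+1-k)!}{(L+1)!}\,e_k(Z)=(L+2)(L+3)\int_0^1t(1-t)\det(1-t+tZ)\,dt,$$

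where the last step is the beta integral. This proves Eq. (13).

### B — Derivation of the closed form

Let $y>0$ and $x=y+t$, and let $h$ and $\epsilon_c$ be as in Sec. IV.A. Then

$$h=V'-x-\frac Vx,\qquad \dot h=\frac V{x^2}-1,\qquad H_c=\frac{V\epsilon_c}x+h\eta_c,\qquad \epsilon_c\eta_c=\frac{\eta_c-\epsilon_c}x.$$

With $A_1=\sum_c\epsilon_c=Q'/Q$ and $A_2=\sum_{c\ne d}\epsilon_c\epsilon_d=Q''/Q$, we find

$$\Pi\sum_cH_c=\frac{VA_1}x\,\Pi-h\dot\Pi,$$

$$\Pi\sum_{c\ne d}H_cH_d=\frac{V^2A_2}{x^2}\,\Pi+h^2\ddot\Pi+\frac{2Vh}x\left(\frac{\dot\Pi+A_1\Pi}x-A_1\dot\Pi\right).$$

We insert these expressions into Eq. (18), write $t(1-t)=hx$, and move all derivatives off $\Pi$. The boundary terms vanish because $h=0$ at both ends. The factor multiplying $\Pi$ is then a linear combination of $A_2$, $A_1$ and $1$, with coefficients

$$A_2:\quad \frac{V^2h}x,$$

$$A_1:\quad Vh\left(6+4\dot h+\frac{2h}x\right)=2Vh\left(\frac{V'}x+\frac V{x^2}\right),$$

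$$\begin{aligned}1:\quad &6hx+6\frac{d}{dt}(h^2x)+\frac{d^2}{dt^2}(h^3x)-2V\frac d{dt}\frac{h^2}x\\ &=h\left(6x(1+\dot h)^2-\frac{4V\dot h}x+\frac{2Vh}{x^2}\right)=2Vh\left(\frac1x+\frac{V'}{x^2}\right).\end{aligned}$$

Since $\int_0^1h\,\Pi\,x^{1-k}dt=I_k$, we obtain

$$QW=V\big[(VA_2+2V'A_1+2)\,I_2+2(VA_1+V')\,I_3\big].$$

The two round brackets are $G''/Q$ and $G'/Q$, which proves Eq. (20).

## References

[1] T. Ericson, Phys. Rev. Lett. **5**, 430 (1960).

[2] D. Agassi, H. A. Weidenmüller and G. Mantzouranis, Phys. Rep. **22**, 145 (1975).

[3] S. Köhnes, J. Che, B. Dietz and T. Guhr, arXiv:2603.12068.

[4] S. Köhnes and T. Guhr, arXiv:2610.00624.

[5] S. Köhnes and T. Guhr, *The Ericson Transition in Time-Reversal Invariant Systems: Orthogonally Invariant Hamiltonians*, arXiv:2610.25103.

[6] B. Dietz, T. Friedrich, H. L. Harney, M. Miski-Oglu, A. Richter, F. Schäfer and H. A. Weidenmüller, Phys. Rev. E **81**, 036205 (2010).

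[7] A. Nock, S. Kumar, H.-J. Sommers and T. Guhr, Ann. Phys. **342**, 103 (2014).

[8] S. Kumar, B. Dietz, T. Guhr and A. Richter, Phys. Rev. Lett. **119**, 244102 (2017).

[9] Y. V. Fyodorov, D. V. Savin and H.-J. Sommers, J. Phys. A **38**, 10731 (2005).

[10] D. V. Savin, arXiv:1710.11071.

[11] Y. V. Fyodorov and D. V. Savin, arXiv:2606.10957.

[12] Y. D. Chong and A. D. Stone, Phys. Rev. Lett. **107**, 163901 (2011).

[13] P. A. Mello, P. Pereyra and T. H. Seligman, Ann. Phys. **161**, 254 (1985).

[14] P. W. Brouwer, Phys. Rev. B **51**, 16878 (1995).

[15] P. W. Brouwer and C. W. J. Beenakker, Phys. Rev. B **55**, 4695 (1997); arXiv:cond-mat/9609252.

[16] C. W. J. Beenakker, Rev. Mod. Phys. **69**, 731 (1997).

[17] A. Jarosz, P. Vidal and E. Kanzieper, Phys. Rev. B **91**, 180203(R) (2015).

[18] Y. Chikuse, J. Multivariate Anal. **33**, 265 (1990).

[19] G. H. Hardy, J. E. Littlewood and G. Pólya, Messenger Math. **58**, 145 (1929).

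[20] S. Belga Fedeli and Y. V. Fyodorov, arXiv:1905.04157.

[21] J. Faraut and A. Korányi, J. Funct. Anal. **88**, 64 (1990); *Analysis on Symmetric Cones* (Oxford University Press, 1994).

[22] R. J. Muirhead, *Aspects of Multivariate Statistical Theory* (Wiley, 1982).
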